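# Peak-Free Learning: More Features Need Never Hurt

Claude

*Autonomous unpublished manuscript*

## Abstract

With the sample size held fixed, a classifier that is given more and more features typically improves and then deteriorates. This *peaking phenomenon* was described by Hughes (1968). It has been known since the 1970s that it disappears when the error is averaged over a prior known to the learner. To our knowledge, it has remained open whether any consistent rule avoids it on *every* distribution.

We show that every multiclass learning rule has a randomized black-box modification whose expected error never increases when features or examples are added. This holds for every distribution, every sample size, and every order of adding features. Fix weights $\pi_G$ of total mass at most one on the finite feature sets. With $n$ examples and $k$ labels, the modified rule comes within $O(\sqrt{\log(k/\pi_G)/n})$ of the original rule trained on any available feature set $G$ and a constant fraction of the sample. For binary labels we prove a matching converse: the overheads of any rule that does not peak satisfy a Kraft inequality.

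It follows that some universally consistent rule never peaks, and that sparse halfspaces can be learned at the minimax rate without peaking. The same construction gives learners that are never harmed by larger models, by unlabeled data, or by data from another distribution.

## 1 Introduction

Suppose that we have $n$ labeled examples, and we are offered one more measurement of each instance at no cost.

> Can we learn in such a way that accepting the offer is never a mistake?

If the distribution is known, the answer is yes, because the Bayes error cannot grow when a feature is added. One may hope that a learner can do the same, since it is free to ignore the new feature.

Experience suggests otherwise. Hughes (1968) found that the accuracy of a histogram classifier rises and then falls as the measurements are refined. In the example of Trunk (1979), the Bayes error tends to $0$ with the dimension, while the error of the plug-in rule tends to $1/2$. Peaking is a standard topic in pattern recognition (Raudys and Jain, 1991), and it can persist under feature selection (Sima and Dougherty, 2008). There is also a general argument in its favor. A rule that uses a feature when it is helpful must sometimes use it when it only looks helpful, so a useless feature should always cost something.

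We show that this cost can be cancelled exactly, and we determine the price of cancelling it.

**Notation.** There are $k\ge2$ labels. An instance is a sequence $x=(x_1,x_2,\dots)$ of features, each taking values in its own measurable space. A *learning rule* $A$ receives a finite set $F\subset\mathbb N$ and a sample in which only the features in $F$ are visible. It returns a classifier that depends only on these features. Rules and classifiers may be randomized, and all maps are assumed measurable.

For a distribution $D$ over labeled instances, let $L_D(h)=\Pr[h(x)\ne y]$. We write $\mathrm{err}_A(n,F)$ for the expected value of $L_D$ at the output of $A$, given $F$ and $n$ i.i.d. examples from $D$. A *prior* on a countable set is a family of nonnegative weights with sum at most $1$. For $n\ge2$, let $n'$ be the largest power of two that is at most $n/2$, so that $n'>n/4$. Finally, $[d]=\{1,\dots,d\}$ and $z_+=\max(z,0)$.

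### Peak-Free Learners

**Definition 1.1 (Peak-free learning rule).** A rule $M$ is *feature-monotone* if, for every $D$, every $n$, and all finite sets $F\subseteq F'$,
$$\mathrm{err}_M(n,F')\le \mathrm{err}_M(n,F).$$
It is *peak-free* if, in addition, $\mathrm{err}_M(n+1,F)\le\mathrm{err}_M(n,F)$ for all $D$, $n$ and $F$.

**Theorem 1.2 (Every rule can be made peak-free).** There is a universal constant $C$ such that the following holds. For every rule $A$ and every prior $\pi$ on the finite subsets of $\mathbb N$, there is a rule $M$ with black-box access to $A$ such that:

1. $M$ is peak-free.
2. For every $D$, every $n\ge2$, and all finite sets $G\subseteq F$ with $\pi_G>0$,
$$\mathrm{err}_M(n,F)\le\mathrm{err}_A(n',G)+C\sqrt{\frac{\ln(k/\pi_G)}{n}}.$$

The rule $M$ calls $A$ at most $\log_2 n$ times for each $G\subseteq F$ with $\pi_G>0$.

The prior is only a design parameter, and nothing is assumed about $D$. In the classical setting the features arrive in a fixed order, and one can take $\pi_{[d]}=1/((d+1)(d+2))$ for $d\ge0$. On $d$ features, $M$ then makes at most $(d+1)\log_2n$ calls and has overhead $O(\sqrt{\log(k+d)/n})$.

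For the next two corollaries we use a prior with full support. Let $\pi_\emptyset=1/2$. For a set $G$ with $s\ge1$ elements, the largest of which is $d$, let
$$\pi_G=\Big(2^{s+1}\,d(d+1)\tbinom ds\Big)^{-1}.$$
Then $\ln(1/\pi_G)=O(s\ln(ed/s))$.

**Corollary 1.3 (Universally consistent peak-free learners).** For real-valued features there is a peak-free rule $M$ such that, for every $D$ and $F$, $\mathrm{err}_M(n,F)$ converges to the Bayes error of the features in $F$. Moreover, $\mathrm{err}_M(n,[d_n])$ converges to the Bayes error of the entire feature sequence whenever $d_n\to\infty$, at any speed.

For the first statement, let $A$ be a universally consistent nearest-neighbor rule (Stone, 1977). For the second, monotonicity bounds the limit superior by the Bayes error of $[d]$, for each fixed $d$. These errors tend to the Bayes error of the entire sequence, by martingale convergence.

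**Corollary 1.4 (Sparse halfspaces).** For real-valued features and $k=2$, there is a peak-free rule with the following guarantee. Whenever $G\subseteq F\cap[d]$ has $s\ge1$ elements, its error on $F$ exceeds that of the best halfspace on $G$ by $O(\sqrt{s\ln(ed/s)/n})$.

Here $A$ is empirical risk minimization over halfspaces, whose expected excess error on $s$ features is $O(\sqrt{s/n})$. The resulting rate is minimax optimal for sparse halfspaces, even among rules that may peak (Abramovich and Grinshtein, 2019).

Our second result explains the form of Theorem 1.2.

**Theorem 1.5 (The price of not peaking).** Let the labels and all features take values in $\{\pm1\}$. Let $M$ be feature-monotone, and fix $n\ge1$.

1. Let $\chi_G(x)=\prod_{j\in G}x_j$ and $\epsilon_G=\sup_D\big(\mathrm{err}_M(n,G)-L_D(\chi_G)\big)$. Then
$$\sum_{G:\ \epsilon_G\le1/4}\exp(-16\,n\,\epsilon_G^2)\le4 .$$
2. Suppose that $M$ treats a single feature in the same way whatever its index. Then its error on that feature is at least $1/2$ when the feature is uniform and equals the label.
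3. Suppose that on $F=\{1\}$ the error of $M$ is always within $\epsilon\in(0,1/4]$ of the Bayes error of that feature. Then, when $\Pr[y=1]=3/4$,
$$\mathrm{err}_M(n,\emptyset)\ge\frac14+\frac{\exp(-22\,n\epsilon^2)}{23\sqrt n}.$$

Item 1 says that the numbers $\pi_G=\frac14\exp(-16n\epsilon_G^2)$, taken over the sets in the sum, form a prior. So already for the rule $A$ that returns $\chi_G$, every overhead below $1/4$ has the form $\sqrt{\ln(1/(4\pi_G))/(16n)}$. For binary labels, Theorem 1.2 is therefore tight up to a constant factor and an additive $O(1/\sqrt n)$.

Item 2 shows that a useful rule must prefer some features to others. Item 3 shows that it must hold back on easy problems. If $\epsilon=O(1/\sqrt n)$, then the rule has excess error $\Omega(1/\sqrt n)$ on a biased coin, where the majority vote has exponentially small excess error.

We derive Theorem 1.2 from a statement that does not mention features.

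**Theorem 1.6 (More options never hurt).** Let $(A_i)_{i\in I}$ be a countable family of learning algorithms on a common domain, and let $\pi$ be a positive prior on $I$. There is an algorithm $M$, which receives a sample and a finite *menu* $J\subseteq I$, such that for every $D$:

1. Its expected error $\mathrm{err}_M(n,J)$ is non-increasing in $n$, and non-increasing in $J$ under inclusion.
2. For all $n\ge2$ and $i\in J$, we have $\mathrm{err}_M(n,J)\le\mathrm{err}_{A_i}(n')+C\sqrt{\ln(k/\pi_i)/n}$.

The algorithm calls only the $A_i$ with $i\in J$, each at most $\log_2n$ times. It accesses instances only through these algorithms and the classifiers they return.

If $A_i$ trains a model of size $i$ and $J=[d]$, we get a learner whose error is non-increasing in the permitted model size. Its risk curve has neither a U-shape nor a double descent. Another consequence concerns semi-supervised and transfer learning.

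**Corollary 1.7 (Auxiliary data never hurt).** Let $A$ use $n$ labeled examples and the first $u$ terms of an auxiliary sequence. There is a learner $M$ whose expected error is non-increasing in both $n$ and $u$, for every $D$ and every auxiliary sequence independent of the labeled sample. For $n\ge2$ and every $v\in\{0,1,2,4,8,\dots\}$ with $v\le u$,
$$\mathrm{err}_M(n,u)\le\mathrm{err}_A(n',v)+O\Big(\sqrt{\ln(k+\ln(1+v))/n}\Big).$$

To see this, condition on the auxiliary sequence and let $A_v$ run $A$ on its first $v$ terms. Give the $t$-th permitted value of $v$ the weight $1/(t(t+1))$, and use the menu $\{v:v\le u\}$.

### 1.1 Informal Explanation

**Hold-Out Selection Peaks.** Train one classifier for each item of the menu, and select among them on $m$ held-out examples. A new and inferior candidate is sometimes selected, so adding it raises the expected error.

**Keeping a Reserve.** Bousquet et al. (2022) pay for occasional wrong choices by adding noise to the output and removing it gradually. In our setting, we can afford to withhold accuracy of order $1/\sqrt m$ in total. If candidate $j$ has weight $w_j$, we may release about $w_j/\sqrt m$ of this reserve when $j$ joins the menu.

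**Why Is This Not Enough?** Consider two candidates $g$ and $h$ with the same tiny weight, where $h$ is worse by $1/\sqrt m$. Hold-out selection picks $h$ with constant probability. This costs about $1/\sqrt m$, which is far more than the share of the reserve that belongs to $h$.

If candidates arrive in a fixed order, one can favor the incumbent. For arbitrary menus there is no incumbent: the menu $\{g,h\}$ must do as well as $\{g\}$ and also as well as $\{h\}$.

**Delivering Only What Was Certified.** Each candidate makes a *claim*, which is a lower confidence bound on its advantage over random guessing. We select the largest claim. We then add enough noise to bring the winner's advantage down to its claim.

The largest claim can only grow with the menu, and the previous winner never delivered more than its own claim. A newcomer can therefore do harm only by failing to meet its claim. We can make this as unlikely as its weight requires.

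**How Much Noise?** To reduce an advantage $a$ to a target $b$, we should use the classifier with probability $b/a$ and guess otherwise. But $a$ is unknown, and we cannot afford to exceed the target even slightly.

Instead we run the classifier on fresh examples, keeping a score with mean increment $a$, and stop when the score reaches $\pm mb$. If this takes $\tau\le m$ steps, we use the classifier with probability $\tau/m$. By Wald's identity, the resulting advantage $a\,\mathbb E\tau/m$ never exceeds $b$. It is very close to $b$ when $a$ is comfortably larger.

**Near Chance Level.** If no candidate is noticeably better than guessing, there is almost no accuracy to withhold. We handle this case with a fallback that extracts an advantage proportional to $a^2$ from each candidate. We then bound the harm done by false claims by a small multiple of the same quantity.

### 1.2 Technical Contributions

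The upper bound has two parts.

(i) Section 2 gives a selection procedure whose expected error is exactly monotone in the set of candidates and which satisfies the usual weighted oracle inequality. Its analysis uses only three properties of two primitives.

(ii) Section 3 constructs the primitives for any number of labels. The main one caps the expected advantage of a classifier at a prescribed level, without knowing that advantage.

Section 4 proves Theorem 1.5, and Section 5 proves Theorems 1.6 and 1.2. The constants are large, and we have not tried to optimize them.

### 1.3 Related Work

Van Campenhout (1978) and Waller and Jain (1978) showed that the Bayes-optimal learner does not peak when the distribution is drawn from a known prior that is consistent across dimensions. This guarantee concerns the average over the prior and does not apply to individual distributions. Feature curves and their relation to learning curves are reviewed by Viering and Loog (2021).

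**Other Notions of Monotonicity.** Nakkiran et al. (2021) prove monotonicity in model size for optimally tuned ridge regression in an isotropic Gaussian model. Patil et al. (2022) use cross-validation to monotonize the limiting risk of general procedures in the ratio of dimension to sample size. Complexity regularization (Barron, 1991) gives bounds like Item 2 of Theorem 1.2. These limit the size of an increase in error but do not exclude one.

**Safe Use of Auxiliary Data.** Li and Zhou (2015) prove that unlabeled data do not hurt their method, under a low-density assumption. Hanneke and Kpotufe (2019) avoid negative transfer at the level of rates. Corollary 1.7 is an exact inequality for all distributions. Its baseline is $M$ itself without auxiliary data, whose error is at most $O(\sqrt{\log k/n})$ above that of the supervised rule trained on $n'$ examples.

**Comparing with Monotonicity in the Sample Size.** Pestov (2021) constructed a universally consistent binary classifier that is monotone in $n$. Bousquet et al. (2022) gave a black-box transformation for any number of labels, with overhead $O(\sqrt{\log n/n})$. Neither work compares different feature sets.

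We use three techniques from the latter paper: relabeling a hypothesis so that it is no worse than chance in expectation, paying for wrong choices by reducing added noise, and working in stages of geometrically growing size. Their proof follows a single chain of hypotheses and tests each challenger against the incumbent on fresh examples. A new feature brings no fresh examples, and feature sets do not form a chain. The cap and the fallback address these two difficulties. Estimating a reciprocal by a stopping time is classical (Haldane, 1945).

## 2 General Framework

Throughout Sections 2 and 3, fix $D$ and a perfect square $m\ge1$.

**Advantage and Damping.** The *advantage* of a classifier $h$ is $a(h)=1-\frac{k}{k-1}L_D(h)$. Thus $h$ is correct with probability $(1+(k-1)a(h))/k$, and a uniform guess has advantage $0$.

For $t\in[-\frac1{k-1},1]$, let $t\cdot h$ predict $h(x)$ with probability $(1+(k-1)t)/k$, and otherwise predict a uniformly random different label. Writing $a=a(h)$, its accuracy is
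$$\frac{(1+(k-1)t)(1+(k-1)a)+(k-1)(1-t)(1-a)}{k^2}=\frac{1+(k-1)ta}{k}.$$
Hence $a(t\cdot h)=t\,a(h)$. The *mirror* of $h$ is $\bar h=(-\frac1{k-1})\cdot h$.

The *scaled advantage* of $h$ is $\alpha(h)=\sqrt m\,a(h)$. The *value* of a randomized procedure is the expected scaled advantage of the classifier it returns.

**Marks.** The *mark* of $h$ on an example is $+1$ if $h$ is correct. Otherwise it is $-1$ with probability $1/(k-1)$, and $0$ with the remaining probability. Every mark uses fresh coins. On i.i.d. examples, the marks of $h$ are therefore i.i.d. with mean $a(h)$.

The following proposition is proved in Section 3.

**Proposition 2.1 (Primitives).** There are two procedures, each of which uses a classifier $h$ and $2m$ examples:

- $\mathrm{Cap}(h,b)$, defined when $b\sqrt m$ is a positive integer, with value $c(h,b)$;
- $\mathrm{Probe}(h,\rho)$, defined for integers $\rho\ge k$, with value $v(h,\rho)$.

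With $\alpha=\alpha(h)$, they satisfy the following conditions.

**(C1)** $0\le c(h,b)\le\min\{b,\,k\alpha^2\}$, and $c(h,b)$ is non-decreasing in $b$.

**(C2)** If $\lambda\ge4$ and $\alpha,b\ge\lambda$, then $c(h,b)\ge\min\{b,\alpha-\lambda\}-5\lambda e^{-\lambda^2/8}$.

**(C3)** $0\le v(h,\rho)\le\min\{1,(\alpha/\rho)^2\}$. If $|\alpha|\le\rho-2$, then $v(h,\rho)\ge\frac12(\alpha/\rho)^2$.

**Pools.** A *pool* $P$ is a finite indexed family of classifiers $h_i$ with weights $w_i>0$, such that $w(P)=\sum_{i\in P}w_i\le1$. We require that it consist of pairs $\{h,\bar h\}$ whose two members have equal weight. The inclusion $P\subseteq P'$ means that $P'$ has additional pairs, and the old weights are unchanged. Ties between indices are broken by a fixed order that does not depend on the pool. Set
$$\lambda_i=\Big\lceil20\sqrt{\ln(k/w_i)}\Big\rceil,\qquad\rho_i=6k\lambda_i .$$

> **The Selection Algorithm** $\mathrm{Select}(P,m)$
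>
> Input: a pool $P$ and $3m$ examples.
>
> 1. For each $i\in P$, let $\hat\alpha_i$ be the sum of the marks of $h_i$ on the first $m$ examples, divided by $\sqrt m$.
> 2. The *claim* of $i$ is $b_i=\hat\alpha_i-2\lambda_i$. Call $i$ *eligible* if $\hat\alpha_i\ge4\lambda_i$. The *winner* is the eligible index with the largest claim, if there is one.
> 3. Draw a *mode* $\ell\in\{0,1\}$ with $\Pr[\ell=1]=w(P)$.
> 4. If there is a winner $j$, return $\mathrm{Cap}(h_j,\ b_j-1+\ell)$.
> 5. Otherwise, return $\mathrm{Probe}(h_i,\rho_i)$ with probability $(1+\ell)w_i/2$, for each $i\in P$. With the remaining probability, return the uniform guess.
>
> Steps 4 and 5 use the last $2m$ examples.

Let $V(P)$ be the value of $\mathrm{Select}(P,m)$, and write $\alpha_i=\alpha(h_i)$.

**Proposition 2.2 (Monotonicity and competitiveness of selection).**

1. $V(P)\ge0$, and $V(P)\ge\alpha_i-5\lambda_i$ for every $i\in P$.
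2. If $P\subseteq P'$ are pools, then $V(P')\ge V(P)$.
3. If $m$ is replaced by $2^{14}m$ and all weights are halved, then the expected error of Select does not increase.

We prove the three items in Sections 2.2, 2.3 and 2.4.

### 2.1 Basic Estimates

Let $\delta_i=5\lambda_ie^{-\lambda_i^2/8}$. We have $\lambda_i\ge17$, and therefore $2880\lambda_i^3e^{-\lambda_i^2/16}\le1$. Also, $e^{-\lambda_i^2/16}\le(w_i/k)^{25}\le w_i^2/k^3$. Multiplying these inequalities gives
$$k\rho_i^2\delta_i\le w_i^2/16,\qquad\text{and in particular}\quad\sum_{i\in P}\delta_i\le\frac1{16}.\tag{1}$$

Let $z_i=\hat\alpha_i-\alpha_i$. By Hoeffding's inequality, each of $z_i$ and $-z_i$ exceeds $t\ge0$ with probability at most $e^{-t^2/2}$. Thus $\mathbb E\big[z_i\mathbf 1[z_i>t]\big]\le(t+1)e^{-t^2/2}$ for $t\ge1$. Consequently, for all $i,j$,
$$\Pr[\pm z_i>\lambda_i]\le\delta_i,\qquad\mathbb E(z_i-\lambda_i)_+\le\delta_i,\qquad\mathbb E\big[z_j\mathbf 1[z_j>\lambda_i+\lambda_j]\big]\le\delta_i\delta_j.\tag{2}$$
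We never use independence between different $z_i$.

Define
$$\psi_i=\min\{1,(\alpha_i/\rho_i)^2\},\qquad\Psi(P)=\sum_{i\in P}w_i\psi_i\le1,\qquad r(P)=\max_{i\in P}\frac{\alpha_i}{\lambda_i},$$
with $r(\emptyset)=0$. In each mirror pair, one member has nonnegative advantage, and the other's advantage is at most $k-1$ times as large in absolute value. Hence $r(P)\ge0$ and
$$|\alpha_i|\le k\,r(P)\lambda_i=r(P)\rho_i/6\qquad\text{for all }i\in P.\tag{3}$$

Let $U_\ell(P)$ be the value of the algorithm conditioned on the outcome of Step 1 and on mode $\ell$. Let $V_\ell(P)=\mathbb E\,U_\ell(P)$. Then
$$V(P)=(1-w(P))V_0(P)+w(P)V_1(P).\tag{4}$$
By (C1) and (C3), we always have $0\le U_0(P)\le U_1(P)$. If there is no winner, then
$$U_\ell(P)=\frac{1+\ell}2\sum_{i\in P}w_i\,v(h_i,\rho_i)\le\Psi(P).\tag{5}$$

**Lemma 2.3 (The winner nearly meets its target).** If $j$ is the winner, then
$$b_j-1+\ell-(z_j-\lambda_j)_+-\delta_j\ \le\ U_\ell(P)\ \le\ b_j-1+\ell.$$

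*Proof.* The upper bound is (C1). The target $b=b_j-1+\ell$ satisfies $b\ge2\lambda_j-1\ge\lambda_j$ and
$$b\le b_j=(\alpha_j-\lambda_j)+(z_j-\lambda_j).\tag{6}$$
If $\alpha_j\ge\lambda_j$, the lower bound follows from (C2) and (6). If $\alpha_j<\lambda_j$, then (6) shows that the claimed lower bound is negative, whereas $U_\ell(P)\ge0$. ∎

### 2.2 Competitiveness and the Reserve

**Lemma 2.4.** For every $i\in P$, we have $V_0(P)\ge\alpha_i-4\lambda_i-2$.

*Proof.* Let $B$ be the winning claim, or $0$ if there is no winner. Then $B\ge\hat\alpha_i-4\lambda_i$, whether or not $i$ is eligible. By Lemma 2.3 and the nonnegativity of $U_0(P)$,
$$U_0(P)\ge B-1-\sum_{j\in P}\big((z_j-\lambda_j)_++\delta_j\big).$$
Take expectations and apply (1) and (2). ∎

Since $V(P)\ge V_0(P)\ge0$, this proves Item 1 of Proposition 2.2. The next lemma bounds the size of the reserve from below.

**Lemma 2.5.** Both $V_0(P)$ and $V_1(P)-V_0(P)$ are at least $\Psi(P)/8$.

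*Proof.* By (1) and (2), with probability at least $1/2$ we have $|z_i|\le\lambda_i$ for all $i\in P$. The variables $U_0$ and $U_1-U_0$ are nonnegative, so it suffices to show that both are at least $\Psi(P)/4$ on this event.

If there is a winner $j$, then Lemma 2.3 gives $U_0\ge b_j-1-\delta_j\ge1$ and $U_1-U_0\ge1-\delta_j\ge1/2$.

If there is no winner, then $\alpha_i\le\hat\alpha_i+\lambda_i<5\lambda_i$ for all $i$, so $r(P)<5$. By (3), $|\alpha_i|\le5\rho_i/6\le\rho_i-2$. Now (5) and (C3) give
$$U_0=U_1-U_0=\frac12\sum_{i\in P}w_i\,v(h_i,\rho_i)\ge\Psi(P)/4.\qquad∎$$

### 2.3 Adding Candidates

**Lemma 2.6.** If $P\subseteq P'$ are pools and $\ell\in\{0,1\}$, then
$$V_\ell(P')\ge V_\ell(P)-\tfrac18\,w(P'\setminus P)\,\Psi(P').$$

*Proof.* Run Step 1 with the same marks for both pools. If $P'$ has no winner, then neither does $P$, and $U_\ell(P')\ge U_\ell(P)$ by (5) and (C3). If the winner of $P'$ lies in $P$, then it also wins in $P$, and $U_\ell(P')=U_\ell(P)$.

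For $j\in P'\setminus P$, define the harm done by $j$ as
$$H_j=\big(U_\ell(P)-U_\ell(P')\big)_+\cdot\mathbf 1[j\text{ wins in }P'].$$
It suffices to prove that $\mathbb EH_j\le w_j\Psi(P')/8$.

*Case 1: $\alpha_j\ge\lambda_j$.* Suppose that $j$ wins in $P'$. If $P$ has a winner $i$, then $U_\ell(P)\le b_i-1+\ell\le b_j-1+\ell$. If it has none, then $U_\ell(P)\le1\le b_j-1+\ell$. In both cases, Lemma 2.3 applied to $P'$ gives $H_j\le(z_j-\lambda_j)_++\delta_j$.

Since $\alpha_j\ge1$, we have $\psi_j\ge\rho_j^{-2}$. By (2) and (1),
$$\mathbb EH_j\le2\delta_j\le\frac{w_j^2}{8\rho_j^2}\le\frac{w_j}8\,w_j\psi_j\le\frac{w_j}8\Psi(P').$$

*Case 2: $\alpha_j<\lambda_j$.* Suppose that $j$ wins in $P'$. Then $H_j\le U_\ell(P)$. By (6), $0<b_j<z_j-\lambda_j$, so in particular $z_j>\lambda_j$.

If $P$ has no winner, then $U_\ell(P)\le\Psi(P')$ by (5). If $P$ has a winner $i$, then $2\lambda_i\le b_i\le b_j<z_j-\lambda_j$. Hence $z_j>\lambda_i+\lambda_j$, and (C1) gives
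$$U_\ell(P)\le\min\{z_j,\,k\alpha_i^2\}\le k\rho_i^2\psi_i\,z_j .$$
For the last inequality, use the first term of the minimum when $\psi_i=1$, and the second term together with $z_j\ge1$ otherwise. Altogether,
$$H_j\le\Psi(P')\,\mathbf 1[z_j>\lambda_j]+\sum_{i\in P}k\rho_i^2\psi_i\,z_j\,\mathbf 1[z_j>\lambda_i+\lambda_j].$$
By (2) and (1),
$$\mathbb EH_j\le\delta_j\Psi(P')+\delta_j\sum_{i\in P}k\rho_i^2\delta_i\psi_i\le2\delta_j\Psi(P')\le\frac{w_j}8\Psi(P').\qquad∎$$

*Proof of Item 2 of Proposition 2.2.* By (4),
$$\begin{aligned}V(P')-V(P)={}&w(P'\setminus P)\big(V_1(P')-V_0(P')\big)\\&+(1-w(P))\big(V_0(P')-V_0(P)\big)+w(P)\big(V_1(P')-V_1(P)\big).\end{aligned}$$
The first line on the right is at least $w(P'\setminus P)\Psi(P')/8$, by Lemma 2.5. The second line is at least the negative of this quantity, by Lemma 2.6. ∎

### 2.4 Adding Examples

*Proof of Item 3 of Proposition 2.2.* Let $K=2^7$. Use a star for quantities defined with $K^2m$ in place of $m$ and with weights $w_i/2$. Then $\alpha_i^*=K\alpha_i$. Since $\ln(2k/w_i)\le2\ln(k/w_i)$, we also have $\lambda_i^*\le2\lambda_i$ and $\rho_i^*\le2\rho_i$.

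Starred values are scaled by $K\sqrt m$ instead of $\sqrt m$, so we must show that $V^*\ge KV$. By (4), it suffices to show that $V_0^*\ge KV_1$. Lemma 2.4 gives, for every $i$,
$$V_0^*\ge K\alpha_i-8\lambda_i-2\ge K\alpha_i-9\lambda_i.\tag{7}$$
Write $r=r(P)$.

*Case 1: $r\ge1$.* Let $\Gamma=\max_j(\alpha_j-\lambda_j)\ge0$, and let $i$ attain this maximum. By (5), (6) and Lemma 2.3,
$$U_1\le1+\Gamma+\sum_j(z_j-\lambda_j)_+ .$$
Therefore $V_1\le\Gamma+2$. By (7) and $\lambda_i\ge17$,
$$V_0^*\ge K\Gamma+(K-9)\lambda_i\ge K(\Gamma+2)\ge KV_1 .$$

*Case 2: $r<1$.* By (3), $\psi_i=(\alpha_i/\rho_i)^2\le r^2/36$ for every $i$. An index $i$ can be eligible only if $z_i>\lambda_i$. By (5), (C1), (2) and (1),
$$V_1\le\Psi+\sum_i\delta_i\,k\alpha_i^2=\Psi+\sum_ik\rho_i^2\delta_i\psi_i\le2\Psi\le r^2/18 .$$

If $Kr>12$, apply (7) to an index attaining $r$. This gives
$$V_0^*\ge(Kr-9)\lambda_i\ge Kr/4\ge KV_1 .$$

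If $Kr\le12$, then $K^2\psi_i/4\le1$, and so $\psi_i^*\ge K^2\psi_i/4$ for every $i$. Thus $\Psi^*\ge K^2\Psi/8$. By Lemma 2.5,
$$V_0^*\ge K^2\Psi/64=2K\Psi\ge KV_1.\qquad∎$$

## 3 Capping and Probing

In this section we prove Proposition 2.1. Fix $h$, and write $a=a(h)$ and $\alpha=a\sqrt m$. Split the $2m$ examples into two blocks of size $m$. Both procedures return
$$\big(s\,\tau/m\big)\cdot h,$$
where a multiplier $s\in[-\frac1{k-1},1]$ is computed from the first block, and a stopping time $\tau\le m$ is computed from the second. By independence, the value of such a procedure is $\alpha\cdot\mathbb Es\cdot\mathbb E\tau/m$.

### 3.1 The Stopping Time

Let $W_t$ be the sum of the first $t$ marks of $h$ on the second block. Let $\tau_b$ be the first $t\le m$ with $|W_t|=b\sqrt m$, or $m$ if there is no such $t$. Put $\theta_b=\mathbb E\tau_b/m$. The walk has steps in $\{-1,0,1\}$, so it cannot jump over an integer. In particular, $\theta_b$ is non-decreasing in $b$.

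**Lemma 3.1.** We have $|\alpha|\theta_b\le b$. If $\lambda\ge1$ and $\alpha,b\ge\lambda$, then
$$\alpha\theta_b\ge\min\{b,\alpha-\lambda\}-e^{-\lambda^2/2}-2\lambda e^{-2\lambda^2}.$$

*Proof.* Optional stopping for the martingale $W_t-ta$ gives Wald's identity,
$$\alpha\theta_b=\mathbb EW_{\tau_b}/\sqrt m .$$
The first claim follows because $|W_{\tau_b}|\le b\sqrt m$.

For the second claim, write $W_m/\sqrt m=\alpha+z$, and let $E$ be the event that the walk visits $-b\sqrt m$. The walk stops at the upper barrier, at the lower barrier, or at time $m$. In each case,
$$\frac{W_{\tau_b}}{\sqrt m}\ge\min\{b,\alpha+z\}-2b\,\mathbf 1_E\ge\min\{b,\alpha-\lambda\}-(-z-\lambda)_+-2b\,\mathbf 1_E .$$
Hoeffding's inequality gives $\mathbb E(-z-\lambda)_+\le e^{-\lambda^2/2}$.

By Hoeffding's lemma, a mark $\xi$ satisfies $\mathbb Ee^{-2a\xi}\le e^{-2a^2+2a^2}=1$. Thus $e^{-2aW_t}$ is a nonnegative supermartingale, and the maximal inequality gives $\Pr[E]\le e^{-2\alpha b}$. Finally, $2be^{-2\alpha b}\le2be^{-2\lambda b}\le2\lambda e^{-2\lambda^2}$. ∎

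### 3.2 Conditions (C1) and (C2)

Let $N$ be the number of correct predictions of $h$ on the first block. Then $N\sim\mathrm{Bin}(m,p)$, where $p=(1+(k-1)a)/k$.

Say that $h$ *passes* if $N$ exceeds a threshold, with randomization when $N$ equals the threshold. Choose the threshold and the randomization so that the passing probability $\beta(p)$ satisfies $\beta(1/k)=1/k$. The function $\beta$ is non-decreasing.

The procedure $\mathrm{Cap}(h,b)$ uses $\tau=\tau_b$. It sets $s=1$ if $h$ passes, and $s=-1/(k-1)$ otherwise. Hence
$$c(h,b)=\sigma\alpha\theta_b,\qquad\text{where}\quad\sigma=\mathbb Es=\frac k{k-1}\big(\beta(p)-\beta(1/k)\big).$$

*Proof of (C1).* Since $\beta$ is non-decreasing, $\sigma\alpha\ge0$. So $c(h,b)$ is nonnegative and non-decreasing in $b$. Since $|\sigma|\le1$, Lemma 3.1 gives $c(h,b)\le b$.

The Kullback–Leibler divergence of $\mathrm{Bernoulli}(p)$ from $\mathrm{Bernoulli}(1/k)$ is at most their $\chi^2$-divergence, which equals $(k-1)a^2$. By Pinsker's inequality,
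$$|\sigma|\le\frac k{k-1}\sqrt{m(k-1)a^2/2}\le k|\alpha| .$$
Therefore $c(h,b)\le k\alpha^2$. ∎

*Proof of (C2).* When $p=1/k$, Chebyshev's inequality gives $\Pr[N\ge m/k+\sqrt m]<1/k$. So $h$ passes whenever $N\ge m/k+\sqrt m$.

Now let $\alpha\ge\lambda\ge4$. Since $p-1/k\ge a/2$,
$$mp-(m/k+\sqrt m)\ge\sqrt m(\alpha/2-1)\ge\alpha\sqrt m/4 .$$
Hoeffding's inequality gives $1-\sigma=\frac k{k-1}(1-\beta(p))\le2e^{-\alpha^2/8}$. It follows that
$$c(h,b)\ge\alpha\theta_b-2\alpha e^{-\alpha^2/8}\ge\alpha\theta_b-2\lambda e^{-\lambda^2/8}.$$
Combine this with Lemma 3.1. The three error terms sum to at most $5\lambda e^{-\lambda^2/8}$. ∎

### 3.3 Condition (C3)

Let $W'_t$ be the sum of the first $t$ marks on the first block, and let $f$ clip its argument to $[-\rho\sqrt m,\rho\sqrt m]$. The procedure $\mathrm{Probe}(h,\rho)$ uses
$$\tau=\tau_\rho,\qquad s=\frac{f(W'_m)}{\rho^2\sqrt m}.$$
This multiplier is allowed because $|s|\le1/\rho\le1/k$.

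*Proof of (C3).* Let $\nu\ge|a|$ be the probability that a mark is nonzero. For $q$ between $0$ and $a$, let $\mathbb E_q$ refer to i.i.d. marks that equal $\pm1$ with probabilities $(\nu\pm q)/2$, and $0$ otherwise. The actual marks correspond to $q=a$.

Since $f$ is odd, $\mathbb E_0f(W'_m)=0$. Differentiating the product distribution gives
$$\frac d{dq}\,\mathbb E_qf(W'_m)=\frac m2\,\mathbb E_q\big[f(W'_{m-1}+1)-f(W'_{m-1}-1)\big].$$
The bracket lies in $[0,2]$, and it equals $2$ when $|W'_{m-1}|<\rho\sqrt m$. Integrating over $q$, we get $\mathbb Ef(W'_m)=\gamma\,ma$ for some $\gamma\in[0,1]$. Therefore
$$v(h,\rho)=\gamma\,\theta_\rho\,(\alpha/\rho)^2\in\big[0,(\alpha/\rho)^2\big].$$
Also $v(h,\rho)\le|\alpha|\theta_\rho/\rho\le1$, by Lemma 3.1.

Suppose that $|\alpha|\le\rho-2$, and consider a walk of $m$ marks with mean $q$, where $|q|\le|a|$. By Kolmogorov's inequality, with probability at least $3/4$ its deviation from its mean stays below $2\sqrt m$. In that event its absolute value stays below $\rho\sqrt m$. Thus $\gamma\ge3/4$ and $\theta_\rho\ge3/4$, so $\gamma\theta_\rho\ge1/2$. ∎

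This completes the proof of Proposition 2.1.

## 4 Lower Bounds

*Proof of Items 1 and 2 of Theorem 1.5.* Fix a finite set $F$, and choose a number $a_G\in(0,1]$ for each $G\subseteq F$. Under $D_G$, let the features be independent and uniform, with $\mathbb E[y\mid x]=a_G\chi_G(x)$. Under $D_\circ$, let the features and the label all be independent and uniform.

Let $g:\{\pm1\}^F\to[-1,1]$ be the mean prediction of the classifier that $M$ returns on $F$. Let $\hat g(G)=\mathbb E_x[g(x)\chi_G(x)]$, and let $\mu_G$ be the expectation of $\hat g(G)$ when the sample comes from $D_G$. Under $D_G$,
$$\mathrm{err}_M(n,F)=\frac{1-a_G\mu_G}2,\qquad L_{D_G}(\chi_G)=\frac{1-a_G}2 .$$

The likelihood ratio of $D_G^n$ to $D_\circ^n$ has second moment $(1+a_G^2)^n\le e^{na_G^2}$. By Cauchy–Schwarz, $\mu_G^2\le e^{na_G^2}\,\mathbb E_{D_\circ^n}[\hat g(G)^2]$. Parseval's identity gives $\sum_G\hat g(G)^2\le1$, and hence
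$$\sum_{G\subseteq F}\mu_G^2\,e^{-na_G^2}\le1.\tag{8}$$

For Item 1, note that $\epsilon_G\ge0$, as witnessed by $D_\circ$. For each $G$ with $\epsilon_G\le1/4$, take $a_G\ge4\epsilon_G$. Under $D_G$, feature-monotonicity gives
$$\mathrm{err}_M(n,F)\le\mathrm{err}_M(n,G)\le L_{D_G}(\chi_G)+a_G/4 ,$$
so $\mu_G\ge1/2$. Substitute this in (8) and let $a_G$ decrease to $4\epsilon_G$. Then let $F$ increase to $\mathbb N$.

For Item 2, take $a_G=1$ for all $G$. By assumption, $\mathrm{err}_M(n,\{j\})$ under $D_{\{j\}}$ equals $(1-\eta)/2$ for some $\eta$ that does not depend on $j$. Feature-monotonicity gives $\mu_{\{j\}}\ge\eta$ for every $j\in F$. If $\eta>0$, then (8) yields $|F|\eta^2e^{-n}\le1$ for every finite $F$, which is impossible. ∎

*Proof of Item 3.* Let $\eta=1/(4\sqrt n)$. Under $D$, let $x_1$ be uniform, with
$$\Pr[y=1\mid x_1=-1]=1-\eta,\qquad\Pr[y=1\mid x_1=1]=\tfrac12+\eta .$$
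Then $\Pr[y=1]=3/4$, and the Bayes error of $x_1$ is $1/4$. Define $D'$ in the same way, with $\frac12-2\epsilon$ in place of $\frac12+\eta$.

Let $E$ be the event that $M$, run on $\{1\}$, predicts $-1$ at $x_1=1$. Its excess error under $D'$ is at least $2\epsilon(1-\Pr_{D'}[E])$. Hence $\Pr_{D'}[E]\ge1/2$. Moreover,
$$\chi^2(D'\|D)=\frac{(2\epsilon+\eta)^2}{2(1/4-\eta^2)}\le\frac{16}3(4\epsilon^2+\eta^2)\le22\epsilon^2+\frac1{3n}.$$
By Cauchy–Schwarz, $\Pr_D[E]\ge\frac14\exp(-22n\epsilon^2-\frac13)$. Under $D$, feature-monotonicity now gives
$$\mathrm{err}_M(n,\emptyset)\ge\mathrm{err}_M(n,\{1\})\ge\frac14+\eta\Pr_D[E]\ge\frac14+\frac{e^{-22n\epsilon^2}}{23\sqrt n}.$$
The left-hand side depends only on the distribution of the label. ∎

## 5 Wrapping Up

*Proof of Theorem 1.6.* If $n<6$, the algorithm $M$ returns the uniform guess. Otherwise, define the *stage* $j\ge0$ to be the largest integer with $m_j:=2^{14j}\le n/6$. Examples in odd positions are used for training, and those in even positions are used for selection.

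For each $i\in J$ and each integer $t\ge0$ with $2^t\le n/2$, let $h_{i,t}$ be the output of $A_i$ on the first $2^t$ training examples. The pool consists of these classifiers and their mirrors. In stage $j$, both $h_{i,t}$ and its mirror have weight
$$w_{i,t}=\frac{\pi_i}{42}\,2^{(t-14j-15)/14}.$$
Since $n/2<3m_{j+1}$, every such $t$ is at most $14j+15$. Since $\sum_{q\ge0}2^{-q/14}<21$, the total weight is at most $1$. The algorithm $M$ runs Select on this pool with $m=m_j$, using the first $3m_j$ examples in even positions.

*Monotonicity.* Condition on an infinite sequence of training examples and on the internal randomness of all the $A_i$. This fixes every $h_{i,t}$, while the selection examples remain i.i.d. from $D$. There are three kinds of steps to check.

- Enlarging $J$, or increasing $n$ within a stage, can only add pairs to the pool. It changes neither $m$ nor the old weights. By Item 2 of Proposition 2.2, the expected error does not increase.
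- Passing to the next stage multiplies $m$ by $2^{14}$, halves the old weights, and possibly adds pairs. Apply Item 3 and then Item 2.
- The step from $n=5$ to $n=6$ is covered by the inequality $V(P)\ge0$.

Taking expectations over the conditioning proves the first claim of the theorem.

*Competitiveness.* Let $n\ge6$ and $i\in J$, and choose $t$ with $2^t=n'$. Since $n'>n/4>m_j$, we have $t\ge14j+1$, and so $w_{i,t}\ge\pi_i/84$. Also $m_j>n/(6\cdot2^{14})$. Item 1 of Proposition 2.2 and the identity $L_D(h)=\frac{k-1}k(1-a(h))$ give
$$\mathrm{err}_M(n,J)\le\mathbb E\,L_D(h_{i,t})+\frac{5\big\lceil20\sqrt{\ln(84k/\pi_i)}\big\rceil}{\sqrt{m_j}}\le\mathrm{err}_{A_i}(n')+C\sqrt{\frac{\ln(k/\pi_i)}n}$$
for a universal constant $C$. For $2\le n<6$, the bound is trivial once $C\ge3$. ∎

*Proof of Theorem 1.2.* Let $I$ consist of the finite sets $G$ with $\pi_G>0$, and let $A_G$ run $A$ on the features in $G$. Given $F$, apply Theorem 1.6 with the menu $\{G\in I:G\subseteq F\}$. This menu is finite and grows with $F$. Its algorithms, and the classifiers they return, use only features in $F$. Both claims follow. ∎

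## 6 Open Questions and Future Research

**Deterministic Rules.** Our rule uses randomness to hold back a precise amount of accuracy. Theorem 1.5 shows that holding back is necessary, but it does not show that randomness is. Is there a deterministic, universally consistent, feature-monotone rule?

**The Number of Labels.** The overhead in Theorem 1.2 contains a $\ln k$ term, which comes from the analysis near chance level. Can it be removed without introducing a $\ln n$ term?

**Faster Rates in the Realizable Case.** Item 3 of Theorem 1.5 uses noisy labels. Is there a peak-free transformation whose overhead improves to $O(\ln(k/\pi_G)/n)$ when the original rule has zero error on $G$?
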